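# Partially Noisy Neural Networks: When One Noisy Neuron Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded analog networks in which every neuron is noisy are known to recognize only regular languages. We study recurrent tanh networks, over a finite alphabet, in which additive noise may enter at a single neuron. Assume that the noise has a density, that every neuron is reachable from it, and that the nonzero weights leaving any one neuron or noise source differ in absolute value. We prove that such a network recognizes only regular languages, however weak the noise. For a fixed network, noise of amplitude $\sigma$ leaves only $O(\log(1/\sigma))$ bits of state. The same conclusions hold whenever, after a bounded delay, every neuron depends on the noise and no two neurons agree up to sign. For weights of full rank, this last condition is necessary and sufficient for quasi-compactness. For Gaussian noise and almost all parameters, the position of the noisy neurons relative to the cycles determines whether an architecture is limited to definite languages, limited to regular languages, or unrestricted. The main tool is Ax's theorem on functional transcendence.

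## 1 Introduction

Noise-free sigmoidal networks can simulate Turing machines [10]. Casey [6] and Maass and Orponen [12] showed that noise reduces bounded analog networks to the regular languages. Maass and Sontag [13] showed that Gaussian noise reduces them to the *definite* languages, in which membership depends on a bounded number of final letters. Braverman, Schneider and Rojas [5] gave the principle a quantitative form: noise of amplitude $\sigma$ leaves a compact system with $O(\log(1/\sigma))$ bits of memory. In all these results the noise can move the state in every direction.

Siegelmann, Roitershtein and Ben-Hur [16, 4], following Rabin [15], traced the two restrictions to properties of Markov operators. *Weak ergodicity* yields definite languages, and *quasi-compactness* yields regular ones. They also considered systems that are only partly noisy. Theorem 7 of [16] asserts that a synchronous aggregate is weakly ergodic once one component is uniformly contracting. This needs a further hypothesis, since a tossed coin placed next to a frozen bit never forgets the bit. The question behind it remains: does one noisy component destroy the analog power of a whole network, or can the other components protect themselves?

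With one noisy neuron, the transition probabilities live on curves. The network might then keep analog information in some nonlinear function of its state that the noise never disturbs. A linear network has such functions whenever Kalman's controllability condition fails. To limit the computational power, one must exclude this at every state and for every input word.

In this paper we do so for tanh networks. We say that the noise *separates* the neurons if, after a bounded delay, each neuron depends on the noise and no two neurons are equal or opposite. We prove that separation restricts the network to regular languages, provided the noise has an absolutely continuous component (Theorem 1). For noise with a density, we bound the precision that survives (Theorem 3). If the weights also have full rank, separation is equivalent to quasi-compactness (Theorem 5). In that setting the only obstructions are a neuron that never feels the noise and two neurons that are exact copies up to sign. A simple test on the weights decides whether separation holds for all biases (Theorem 4). We then classify architectures, and treat asynchronous and continuous time networks (Theorems 7–9). Purely discrete noise is not covered.

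Smoothing by degenerate noise is classically tied to accessibility in control theory [14]. For recurrent networks, Albertini and Dai Pra [2] characterized accessibility when the control acts directly on every neuron, with weights that are distinct up to sign. We remove this restriction for tanh (Corollary 5.1). Linear independence results for tanh networks are due to Sussmann [17], Fefferman [7], Vlačić and Bölcskei [18], and Grohs and Trödler [8]. Jacobian determinants involve products of neurons, so we need *algebraic* independence, which we obtain from a theorem of Ax [3].

## 2 Partially Noisy Networks

We use the Markov computational systems of [16]. Let $\Sigma$ be a finite alphabet. Each letter $u$ acts by a Markov operator $P_u$ on the finite signed measures on a state space $\Omega$, with the total variation norm $\|\cdot\|_1$. For $w=w_1\dots w_t$ put $P_w=P_{w_t}\cdots P_{w_1}$. Fix an initial distribution $\mu_0$ and two sets of distributions $\mathcal A,\mathcal R$ at distance $\rho>0$. The system *recognizes* $L\subseteq\Sigma^*$ if $P_w\mu_0\in\mathcal A$ for $w\in L$ and $P_w\mu_0\in\mathcal R$ for $w\notin L$. This includes bounded-error acceptance by an output neuron, even if the network may run for an unlimited time after the input ends.

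We need three known facts.

**(A)** If $\|P_v\mu_0-P_{v'}\mu_0\|_1<\rho$, then $v$ and $v'$ are Myhill–Nerode equivalent for $L$ [15], [4, Lemma 2.2].

**(B)** A system is *quasi-compact* if for some $r$ each $P_w$, $w\in\Sigma^r$, is at distance less than $1$ from a compact operator. Such a system recognizes only regular languages [4, Theorem 1].

**(C)** A system is *weakly ergodic* if for some $r$ and each $w\in\Sigma^r$, the supremum of $\|P_w\mu-P_w\nu\|_1$ over distributions $\mu,\nu$ is less than $2$. Such a system recognizes only definite languages [16, Theorem 2].

Our networks have state space $\Omega=[-1,1]^n$ and evolve by

$$x(t)=\tanh z(t),\qquad z(t)=Wx(t-1)+b_{w_t}+B\xi(t). \tag{1}$$

Here tanh acts on each coordinate, $W$ is a real $n\times n$ matrix, $B\ne0$ is a real $n\times m$ matrix, and $b_u\in\mathbb R^n$ is the bias under the letter $u$. The noise vectors $\xi(t)\in\mathbb R^m$ are independent and identically distributed. Logistic networks take this form after an affine change of variables.

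One noisy neuron corresponds to $B=e_1$. Noise added to the output of one neuron corresponds to $B=We_1$, and noise in all neurons to $B=I$.

The graph of the network has an edge $j\to i$ when $W_{ij}\neq0$. The set $S$ of *noisy neurons* consists of the indices of the nonzero rows of $B$. A neuron is *reachable* if a path, possibly of length zero, leads to it from $S$.

For a fixed initial state and input, each $x_i(t)$ is a real analytic function of the noise variables. We often use the fact that a nonzero analytic function vanishes only on a null set.

**Definition 2.1** The noise *separates the neurons* if there is $t_0\ge1$ such that, for every $x(0)\in\Omega$ and $w\in\Sigma^{t_0}$, the functions $x_1(t_0),\dots,x_n(t_0)$ are non-constant and no two of them are equal or opposite. ∎

The same then holds at every time $t\ge t_0$, as one sees by freezing the first $t-t_0$ noise vectors. The definition does not involve the law of the noise.

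**Definition 2.2** A network has *distinct outgoing weights* if, in each column of the matrix $[W\ B]$, the nonzero entries have distinct absolute values. ∎

For a given graph this excludes only finitely many hyperplanes of weights.

**Theorem 1** *Suppose that the noise separates the neurons of (1) and that its law has a nonzero absolutely continuous component. Then the network is quasi-compact and recognizes only regular languages. If the noise has a density, then $P_w$ is compact for $|w|\geq t_0+n^2$.*

*Separation holds, with $t_0=n$ and for all biases, if the network has distinct outgoing weights and every neuron is reachable.*

The first part is proved in Section 4 and the second in Section 5. Reachability alone is not enough. To any noise-free network, adjoin two identical neurons driven by the same noise, and give them opposite outgoing weights. Their effects cancel, so the original network runs undisturbed.

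## 3 Algebraic Independence along a Noisy Trajectory

Fix an initial state and a word $w\in\Sigma^T$. Let $\xi=(\xi_1,\dots,\xi_d)$, $d=mT$, list the coordinates of $\xi(1),\dots,\xi(T)$. We apply [3, Theorem 3] to the field of fractions of the real analytic functions on $\mathbb R^d$, with the partial derivatives as derivations. It reads as follows.

**Ax's theorem.** *Let $y_1,\dots,y_N$ be real analytic functions on $\mathbb R^d$ that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ over $\mathbb R$ is at least $N$ plus the maximal rank of the matrix $(\partial y_j/\partial\xi_k)$.*

The functions $\xi_k$ and $2z_i(t)$, $1\le t\le T$, generate an additive group. Modulo constants this group is finitely generated and torsion-free, hence free. Choose elements $y_1,\dots,y_N$ of the group whose classes form a basis, and put $Y_j=e^{y_j}$. Each $e^{2z_i(t)}$ is then a positive constant times a Laurent monomial in $Y=(Y_1,\dots,Y_N)$.

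**Lemma 3.1** *The functions $\xi_1,\dots,\xi_d,Y_1,\dots,Y_N$ are algebraically independent over $\mathbb R$.*

*Proof.* Each $x_i(t)$ is a rational function of $Y$. By (1), each $z_i(t)$ lies in $\mathbb R(\xi,Y)$, and hence so does each $y_j$. The $\xi_k$ are affine functions of $y$, so the Jacobian of $y$ has rank $d$. By Ax's theorem, $\mathbb R(\xi,Y)$ has transcendence degree at least $N+d$, which is the number of its generators. ∎

The next lemma is classical [17].

**Lemma 3.2** *Let $\ell_1,\dots,\ell_p$ be non-constant affine functions on a real affine space, no two equal or opposite. Then $1,\tanh\ell_1,\dots,\tanh\ell_p$ are linearly independent, and so are $\operatorname{sech}^2\ell_1,\dots,\operatorname{sech}^2\ell_p$.*

*Proof.* Restrict to a generic line and change signs, so that $\ell_k(s)=\alpha_ks+c_k$ with $\alpha_k>0$ and with distinct pairs $(\alpha_k,c_k)$. In a nontrivial relation, take a term with the largest $\alpha_k$. It has a pole at $s=(\mathrm i\pi/2-c_k)/\alpha_k$. A term with smaller slope has no pole so close to the real axis. Another term with the same slope has its poles on a different vertical line. Thus the pole cannot cancel. ∎

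Let $R_t$ contain one representative from each class of non-constant functions $x_i(t)$ under equality up to sign. In particular $R_0=\emptyset$. The following is a form of the null-net theorem of [18], which Lemma 3.1 allows us to prove briefly.

**Lemma 3.3** *The constant $1$, the functions $\xi_1,\dots,\xi_d$ and the members of $R_1,\dots,R_T$, listed together, are linearly independent.*

*Proof.* First consider any family of non-constant functions $x_i(t)$, no two equal or opposite. Its members have the form $\tanh\ell(y)$, with affine functions $\ell$ as in Lemma 3.2. A linear relation between this family, $1$ and the $\xi_k$ is a rational identity in $\xi$ and $Y$. By Lemma 3.1 it remains true when $\xi\in\mathbb R^d$ and $y\in\mathbb R^N$ vary independently. The coefficients of the $\xi_k$ therefore vanish, and the others vanish by Lemma 3.2.

It remains to exclude an identity $x_i(t)=\pm x_j(s)$ between non-constant functions with $s<t$. Take $t$ minimal. The independence just proved then applies to $R_1,\dots,R_{t-1}$. Now $z_i(t)$ is in the span of $1$, $R_{t-1}$ and the coordinates of $\xi(t)$. Likewise $z_j(s)$ is in the span of $1$, $R_{s-1}$ and the coordinates of $\xi(s)$. These spans meet only in the constants, contradicting $z_i(t)=\pm z_j(s)$. ∎

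Assume now that the noise separates the neurons and that $T>t_0$. Put

$$V=\operatorname{im}[W\ B],\qquad Z=\prod_{t=t_0+1}^{T}(b_{w_t}+V).$$

The trajectory $z=(z(t_0+1),\dots,z(T))$ lies in $Z$. It usually fills a set of much lower dimension, since one noisy neuron supplies only one parameter per step. The next theorem shows that polynomials in the exponentials cannot tell this set from all of $Z$.

**Theorem 2** *Suppose that the noise separates the neurons. Let $\Phi(\zeta)$, $\zeta\in Z$, be a polynomial in the quantities $e^{2\zeta_i(t)}$. If, for one initial state in $\Omega$, we have $\Phi(z)=0$ for all $\xi$, then $\Phi=0$ on $Z$.*

*Proof.* Write $\Phi(\zeta)=\sum_k\phi_ke^{2k\cdot\zeta}$, where $k=(k(t))_t$ runs over finitely many integer vectors. If $k(t)-k'(t)\perp V$ for every $t$, the terms $k$ and $k'$ are proportional on $Z$. Merge all such terms. For two remaining indices $k\neq k'$,

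$$(k-k')\cdot z=\text{const}+\sum_{t>t_0}\big(k(t)-k'(t)\big)^{\top}\big(Wx(t-1)+B\xi(t)\big).$$

Some coordinate of some $x(t-1)$ or $\xi(t)$ has a nonzero coefficient here. By separation, $R_{t-1}$ contains all $n$ coordinates of $x(t-1)$. So $(k-k')\cdot z$ is non-constant by Lemma 3.3.

The functions $e^{2k\cdot z}$ are thus nonzero multiples of distinct Laurent monomials in $Y$. They are linearly independent by Lemma 3.1, so all the merged coefficients vanish. ∎

## 4 The Smoothing Theorem

Write $P_w(x,\cdot)$ for the law of the state reached from $x$ on the input $w$. Throughout this section the noise separates the neurons, and $T=t_0+n^2$.

**Theorem 3** *Suppose that the noise separates the neurons. There is an integer $\beta$, depending only on the network, with the following property. Let $\xi(t)=\sigma\eta(t)$, where $\eta(t)$ has a fixed density. For every $\varepsilon>0$ there is $c>0$ such that, for all $0<\sigma\le1$, $w\in\Sigma^T$ and $x,x'\in\Omega$,*

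$$|x-x'|\le c\,\sigma^\beta\quad\Longrightarrow\quad\|P_w(x,\cdot)-P_w(x',\cdot)\|_1\le\varepsilon. \tag{2}$$

The idea is that a small change of the initial state can be imitated by a small change of the noise. We first prove this as if the slopes of the neurons could be chosen independently at different times, in the spirit of structural controllability [11]. Theorem 2 then transfers the result to actual trajectories.

Fix $w\in\Sigma^T$. For $\zeta\in Z$ let $D_t$ be the diagonal matrix with entries $\operatorname{sech}^2\zeta_i(t)$, and put

$$J=D_TW\cdots D_{t_0+1}W,\qquad K_t=(D_TW\cdots D_{t+1}W)\,D_tB,\qquad K=[K_{t_0+1}\ \cdots\ K_T].$$

At $\zeta=z$, the matrices $J$ and $K_t$ are the derivatives of $x(T)$ with respect to $x(t_0)$ and $\xi(t)$.

**Lemma 4.1** *For almost every $\zeta\in Z$, $\operatorname{im}J\subseteq\operatorname{im}K$.*

*Proof.* Separation implies that every neuron is reachable. It also implies that, for $t>t_0$, the coordinate functions on $b_{w_t}+V$ are non-constant and no two are equal or opposite. By Lemma 3.2, for each nonzero $c\in\mathbb R^n$,

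$$\sum_i c_i\operatorname{sech}^2\zeta_i(t)\neq0\quad\text{for almost every }\zeta(t). \tag{3}$$

Define subspaces backwards in time by

$$A_T=\mathbb R^n,\qquad A_{t-1}=W^\top\big(D_tA_t\cap\ker B^\top\big).$$

Suppose that $K^\top\lambda=0$. Put $\lambda_T=\lambda$ and $\lambda_{t-1}=W^\top D_t\lambda_t$. Since $B^\top D_t\lambda_t=K_t^\top\lambda=0$, induction gives $\lambda_t\in A_t$. In particular $J^\top\lambda=\lambda_{t_0}\in A_{t_0}$. It therefore suffices to show that $A_{t_0}=0$ almost everywhere.

Choose $\zeta(T),\zeta(T-1),\dots$ independently at random, with positive densities on their affine spaces. The space $A_t$ is determined before $\zeta(t)$ is chosen, and $\dim A_{t-1}\le\dim A_t$. If $A_t\neq0$, let $h_t\le n-1$ be the least graph distance from $S$ to a neuron $i$ such that $a_i\ne0$ for some $a\in A_t$. Fix such $i$ and $a$.

If $h_t=0$, then $B_{ik}\ne0$ for some $k$. By (3), $(B^\top D_ta)_k\neq0$ almost surely, and so $\dim A_{t-1}<\dim A_t$.

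If $h_t>0$, all vectors of $D_tA_t$ vanish on $S$, so $A_{t-1}=W^\top D_tA_t$. Let $j$ precede $i$ on a shortest path from $S$. By (3),

$$(W^\top D_ta)_j=\sum_l a_lW_{lj}\operatorname{sech}^2\zeta_l(t)\neq0$$

almost surely. Hence $A_{t-1}\ne0$ and $h_{t-1}<h_t$.

Until it reaches zero, the dimension thus drops at least once in every $n$ steps. After $n^2$ steps it is zero. ∎

**Lemma 4.2** *Let $F(x,\xi)$ be the state $x(T)$ reached from $x$. There are an analytic function $M$ and an analytic $d\times n$ matrix $H$ on $\mathbb R^n\times\mathbb R^d$ such that*

$$M\,\partial_xF=(\partial_\xi F)\,H,\qquad M(x,\cdot)\not\equiv0\ \text{ for every }x\in\Omega. \tag{4}$$

*Proof.* Let $r\geq1$ be the maximal rank of $K$ on $Z$. Let $M_0$ be an $r\times r$ minor of $K$ that is not identically zero. At almost every $\zeta$, the $r$ columns used in this minor span $\operatorname{im}K$, which contains $\operatorname{im}J$. Cramer's rule then gives $M_0J=KH_0$, where the entries of $H_0$ are fixed polynomials in the entries of $J$ and $K$. By continuity this identity holds on all of $Z$.

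Substitute $\zeta=z(x,\xi)$ and put $M=M_0(z)$. Then $K$ is a block of columns of $\partial_\xi F$, and $\partial_xF=J\,\partial_x x(t_0)$. This gives the identity in (4).

Since $\operatorname{sech}^2s=4e^{2s}/(1+e^{2s})^2$, the product of $M_0$ with a suitable positive function is a polynomial in the $e^{2\zeta_i(t)}$. Theorem 2 shows that $M(x,\cdot)\not\equiv0$ for each $x\in\Omega$. ∎

The last step is an integration by parts of the kind used in Malliavin calculus.

**Lemma 4.3** *Let $F,M,H$ be any analytic maps satisfying (4). There is an integer $\beta$ with the following property. For every random vector $\eta$ with a density on $\mathbb R^d$ and every $\varepsilon>0$, there is $c>0$ such that the laws of $F(x,\sigma\eta)$ and $F(x',\sigma\eta)$ are within $\varepsilon$ whenever $x,x'\in\Omega$, $0<\sigma\le1$ and $|x-x'|\le c\sigma^\beta$.*

*Proof.* Changing the density of $\eta$ changes each law by at most the $L^1$ distance between the densities. We may therefore assume that the density is $C^1$ with compact support. Let $q_\sigma$ be the density of $\sigma\eta$.

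We first show that $M$ is rarely small. Let $m_\alpha(x)$ be the Taylor coefficients of $M(x,\cdot)$ at $0$. Since $\Omega$ is compact, there are $k\ge1$ and $c_1>0$ with $\max_{|\alpha|\le k}|m_\alpha(x)|\ge c_1$ on $\Omega$. Hence

$$\Gamma(x,\sigma):=\max_{|\alpha|\le k}\sigma^{|\alpha|}|m_\alpha(x)|\ge c_1\sigma^k.$$

Every sequence of functions $\eta\mapsto M(x,\sigma\eta)/\Gamma(x,\sigma)$ has a subsequence converging locally uniformly to a nonzero analytic function. If $\sigma$ stays away from $0$, this follows from continuity. If $\sigma\to0$, the Taylor remainder divided by $\Gamma$ is $O(\sigma)$, so the limit is a polynomial whose largest coefficient has modulus $1$.

Each such limit vanishes with probability zero. Thus $\operatorname{Prob}(|M(x,\sigma\eta)|\le s\,\Gamma(x,\sigma))\to0$ as $s\to0$, uniformly in $x$ and $\sigma$. Consequently there is $c_2\in(0,1]$ such that $\theta=c_2\sigma^k$ satisfies

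$$\operatorname{Prob}\big(|M(x,\sigma\eta)|\le2\theta\big)\le\varepsilon/4\quad\text{for all }x\in\Omega,\ 0<\sigma\le1. \tag{5}$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $g=\chi(M/\theta)\,q_\sigma$. For a $C^1$ function $\varphi$ with $|\varphi|\le1$, let

$$I(x)=\int\varphi(F(x,\xi))\,g(x,\xi)\,d\xi .$$

By (5), $I(x)$ is within $\varepsilon/4$ of $\mathbb E\varphi(F(x,\sigma\eta))$. Let $H_j$ be the $j$th column of $H$. Where $M\neq0$, (4) gives $\partial_{x_j}(\varphi\circ F)=\nabla_\xi(\varphi\circ F)\cdot H_j/M$. Therefore

$$\partial_{x_j}I=\int\varphi(F)\,\Big[\partial_{x_j}g-\operatorname{div}_\xi\big(gH_j/M\big)\Big]\,d\xi .$$

On the support of the integrand, $|M|\ge\theta$, while $M$, $H$ and their first derivatives are bounded independently of $\sigma$. Also $\|\nabla q_\sigma\|_{L^1}=O(1/\sigma)$. It follows that

$$|\nabla I|=O(\theta^{-2}+\theta^{-1}\sigma^{-1})\le C\sigma^{-2k},$$

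with $C$ independent of $\varphi$, $x$ and $\sigma$. Since $\Omega$ is convex,

$$|\mathbb E\varphi(F(x,\sigma\eta))-\mathbb E\varphi(F(x',\sigma\eta))|\le\varepsilon/2+C\sigma^{-2k}|x-x'|.$$

The supremum of the left side over $\varphi$ is the total variation norm of the difference of the laws. Take $\beta=2k$ and $c=\varepsilon/(2C)$. ∎

Theorem 3 follows by applying Lemmas 4.2 and 4.3 to each of the finitely many words of length $T$.

*Proof of Theorem 1, first part.* Suppose that the noise has a density, and apply (2) with $\sigma=1$. Partition $\Omega$ into finitely many cells $C_j$ of diameter at most $c$, and choose $x^{(j)}\in C_j$. For $w\in\Sigma^T$, the finite rank operator

$$\mu\mapsto\sum_j\mu(C_j)\,P_w(x^{(j)},\cdot) \tag{6}$$

is within $\varepsilon$ of $P_w$. So $P_w$ is compact, and the same follows for longer words.

In general, let $p>0$ be the mass of the absolutely continuous component. With probability $p^T$, all $T$ noise vectors are drawn from that component. Hence $P_w$ is within $1-p^T$ of a compact operator, and (B) applies. ∎

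The last argument also allows further disturbances, depending arbitrarily on the current state and letter. They need only be absent at each step with a fixed positive probability, independently of the noise in (1).

**Corollary 4.1** *In the setting of Theorem 3, fix $\rho>0$. There is $C$ such that the following hold for all $0<\sigma\le1$.*

*(a) At most $C\sigma^{-\beta n}$ initial states can have laws at pairwise distance at least $\rho$ after a given word of length at least $T$.*

*(b) Every language recognized with gap $\rho$ is accepted by a deterministic automaton with at most $\exp(C\sigma^{-\beta n})$ states.*

*Proof.* Take $\varepsilon=\rho/5$ and a partition into $N=O(\sigma^{-\beta n})$ cells of diameter at most $c\sigma^\beta$. By (2), each cell contains at most one of the states in (a).

For (b), let $v$ end in $w\in\Sigma^T$. By (6), $P_v\mu_0$ is within $\varepsilon$ of $\sum_jp_jP_w(x^{(j)},\cdot)$ for some probability vector $p$. These vectors have an $\varepsilon$-net in $\ell^1$ of size at most $(1+2/\varepsilon)^N$. Two words with the same suffix $w$ and the same net point yield distributions within $4\varepsilon<\rho$. They are equivalent by (A). The words shorter than $T$ add a constant number of classes. ∎

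Part (a) is the sense in which only $O(\log(1/\sigma))$ bits of the state survive.

## 5 Conditions on the Weights

Call a subspace of $\mathbb R^n$ *polydiagonal* if it is defined by equations of the forms $v_i=0$, $v_i=v_j$ and $v_i=-v_j$. Such subspaces describe synchrony in coupled systems [1]. Let $\langle E\rangle$ be the smallest polydiagonal subspace containing $E$. It is found by checking which of these equations hold on $E$. Define

$$\Delta_0=0,\qquad\Delta_{t}=\langle W\Delta_{t-1}+\operatorname{im}B\rangle. \tag{7}$$

This sequence increases and is constant from $t=n$ on. Its limit $\Delta$ is the smallest $W$-invariant polydiagonal subspace containing $\operatorname{im}B$. Without the brackets, (7) would be Kalman's test for linear systems.

**Theorem 4** *The noise separates the neurons for every choice of biases if and only if $\Delta=\mathbb R^n$. In that case one may take $t_0=n$. The condition holds if the network has distinct outgoing weights and every neuron is reachable.*

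*Proof.* If $\Delta\ne\mathbb R^n$, take zero biases and $x(0)=0$. Since tanh is odd, the state stays in $\Delta$, and separation fails.

Conversely, fix biases, an initial state and an input. Let $E_t$ be the span of the differences between values of $x(t)$ for different noise sequences. Its orthogonal complement consists of the vectors $a$ for which $a\cdot x(t)$ is constant. By Lemma 3.3, $E_t$ is therefore defined by the equations $v_i=0$, for constant $x_i(t)$, and $v_i=\pm v_j$, for $x_i(t)=\pm x_j(t)$. In particular it is polydiagonal.

Since tanh is odd and injective, the differences between values of $z(t)$ satisfy the same equations. These differences span $WE_{t-1}+\operatorname{im}B$. Induction gives $E_t\supseteq\Delta_t$. If $\Delta=\mathbb R^n$, then $E_n=\mathbb R^n$, which implies separation at time $n$.

With distinct outgoing weights, a column of $[W\ B]$ satisfies $v_i=\pm v_j$, $i\neq j$, only if both entries vanish. By induction, $\Delta_t$ is then the coordinate subspace of the neurons at distance less than $t$ from $S$. ∎

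This completes the proof of Theorem 1. For weights of full rank its hypothesis is exact.

**Theorem 5** *Suppose that $[W\ B]$ has rank $n$ and that the noise has a density. The following are equivalent.*

*(a) The noise separates the neurons.*

*(b) For some $T\geq 1$, all laws $P_w(x,\cdot)$ with $w\in\Sigma^T$, $x\in\Omega$ have densities.*

*(c) For some $T\geq 1$, all operators $P_w$ with $w\in\Sigma^T$ are compact.*

*(d) The network is quasi-compact.*

*Proof.* Theorem 1 gives (a)⇒(c), and (c)⇒(d) is immediate. Each matrix $D_t[W\ B]$ is onto, so $[J\ K]$ is onto. Under (a) we therefore have $r=n$ in Lemma 4.2. Thus $F(x,\cdot)$ is a submersion almost everywhere, which gives (b).

Suppose that (a) fails, and fix any $T\ge1$. There are $x\in\Omega$, $w\in\Sigma^T$ and a non-constant affine function $\ell$ such that $\ell(F(x,\xi))=0$ for all $\xi$, where $F$ is the final state on input $w$. So (b) fails.

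As a function of both arguments, $F$ is a submersion. Hence $\ell(F(\cdot,\xi^*))\not\equiv0$ for some $\xi^*$. Choose $x^{(k)}\to x$ in $\Omega$ with $\ell(F(x^{(k)},\xi^*))\neq0$, and put $\mu_k=P_w(x^{(k)},\cdot)$. Under each $\mu_k$ we have $\ell\neq0$ almost surely, while $\ell\to0$ in probability as $k\to\infty$. Therefore

$$\lim_{l\to\infty}\|\mu_k-\mu_l\|_1=2\quad\text{for every }k.$$

Let $Q$ be compact, and pass to a subsequence along which $Q\delta_{x^{(k)}}$ converges. Then $\|\mu_k-\mu_l\|_1\le2\|P_w-Q\|_1+o(1)$ as $k,l\to\infty$. This forces $\|P_w-Q\|_1\ge1$, so (d) fails. ∎

Theorem 5 concerns the operators. It does not assert that every network without separation recognizes a non-regular language.

Regard $\xi$ for a moment as a control. A system is *forward accessible* if the set reachable from each initial state has nonempty interior.

**Corollary 5.1** *The control system $x(t)=\tanh(Wx(t-1)+B\xi(t))$ is forward accessible if and only if $[W\ B]$ has rank $n$ and $\Delta=\mathbb R^n$.*

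*Proof.* The set reachable from $0$ lies in both $\Delta$ and $\tanh(V)$, which gives necessity. Conversely, the state is in $\Omega$ after one step. By Theorem 4 and the proof of Theorem 5, $F(x,\cdot)$ is then a submersion somewhere. ∎

Under separation, weak ergodicity becomes a question of steering alone.

**Theorem 6** *Suppose that the noise has a density and separates the neurons. The network is weakly ergodic if and only if, for each $\gamma>0$, there is $t$ with the following property. For all $v\in\Sigma^t$ and $x,x'\in\Omega$, some two sequences in the support of the noise lead $x$ and $x'$, on input $v$, to states at distance less than $\gamma$.*

*Proof.* Assume the condition. Take $\gamma=c$ from (2), with $\sigma=\varepsilon=1$. Run two copies of the network with independent noise. The probability that they end at distance less than $\gamma$ is positive. By Fatou's lemma it is lower semicontinuous in $(x,x')$, so it is at least some $p>0$ for all $v,x,x'$. For $w\in\Sigma^T$, (2) now gives

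$$\|P_{vw}(x,\cdot)-P_{vw}(x',\cdot)\|_1\le p+2(1-p)<2.$$

Conversely, weak ergodicity makes the two laws non-singular after $r$ letters. Their supports, which are the closures of the reachable sets, must then meet. ∎

## 6 Examples of Partially Noisy Systems

### 1. Synchronous Architectures

An *architecture* prescribes which entries of $W$ and $B$ are nonzero. Its parameters are these entries, the biases and the initial state. Self-loops count as cycles.

**Theorem 7** *Fix an architecture, let $|\Sigma|\ge2$, and let the noise be Gaussian with a density on $\mathbb R^m$.*

*(i) If every cycle contains a noisy neuron, then every network with distinct outgoing weights is weakly ergodic and recognizes only definite languages.*

*(ii) Suppose that every cycle is reachable, but some cycle contains no noisy neuron. Then every network with distinct outgoing weights recognizes only regular languages. On a nonempty open set of parameters, the network recognizes a non-definite language without error.*

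*(iii) If some cycle is not reachable, then for almost all parameters every language is recognized, with suitable sets $\mathcal A$ and $\mathcal R$.*

*Proof.* Let $U$ be the set of unreachable neurons. It evolves deterministically, without influence from the other neurons.

In cases (i) and (ii), $U$ has no cycle, so from time $n$ on its state depends only on the last $n$ letters. From then on the reachable neurons form a network (1) with finitely many bias vectors. For $|v|\ge n$, the law $P_v\mu$ is the product of a point mass determined by $v$ and a law obtained by running this subnetwork for $|v|-n$ steps, with biases determined by $v$. Compactness and weak ergodicity thus pass from the subnetwork to the whole. We may assume $U=\emptyset$, and Theorem 1 applies.

(i) Choose $\xi^*$ with $(B\xi^*)_i\neq0$ for all $i\in S$, and apply the noise $s\xi^*$ for $n$ steps. As $s\to\infty$, the noisy neurons tend to fixed signs, uniformly in the initial state. The other neurons form an acyclic graph. So $x(n)$ tends uniformly to a limit that does not depend on $x(0)$. Apply Theorem 6 and (C).

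(ii) It remains to construct the open set. Take a simple cycle avoiding $S$ and a letter $a$. Give the edges of the cycle weights near $4$, and all other edges weights near $0$. On the cycle, take biases near $8$ for $a$ and near $0$ for the other letters, and initial values below $-1/2$. These neurons stay below $-1/2$ until the first $a$, and above $1/2$ from then on. Their sign decides $\Sigma^*a\Sigma^*$, which is not definite.

(iii) For two distinct words, the difference between the resulting states of $U$ is analytic in the parameters. We show that it is not identically zero. Give a simple cycle in $U$ a small weight $\lambda>0$ on each edge, and set the other weights to zero. Start its neurons at $0$ and give them a common bias $c_u$, where the $c_u$ are positive and distinct. Their common value evolves by $s\mapsto\tanh(\lambda s+c_u)$. These maps are injective on $[-1,1]$, with disjoint ranges that omit $0$. So the value determines the word.

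There are countably many pairs of words. For almost all parameters the laws $P_v\mu_0$ are therefore pairwise singular, and any division of them into $\mathcal A$ and $\mathcal R$ has gap $2$. ∎

Part (iii) uses a readout of unlimited precision, which the model permits. Parts (i) and (ii) hold even against such readouts.

Every regular language occurs in case (ii). Given a finite automaton, take a $\pm1$ threshold unit for each pair of a state and a letter, active when that letter has just been read in that state. Add a unit active only at time $0$. Multiplying the weights and biases by a large constant gives a tanh network whose outputs always stay near the correct signs; this is the standard robust simulation, compare [12]. It survives small changes of all weights. It also survives weak connections from one additional noisy neuron, whose output is bounded. Thus *fully connected tanh networks with distinct outgoing weights and Gaussian noise in one neuron recognize exactly the regular languages.*

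### 2. Asynchronous Networks

Suppose that at each step only one neuron is updated according to (1). It is drawn independently from a fixed distribution with positive weights. Here no condition on the sizes of the weights is needed.

**Theorem 8** *If the noise has a density and every neuron is reachable, the asynchronous network is quasi-compact and recognizes only regular languages.*

*Proof.* Choose a shortest path from $S$ to each neuron $j$. Consider the schedule that updates the neurons along these paths, one path after another, in order of non-increasing length. Let $\eta_j$ be a noise coordinate that acts on the first neuron of the path to $j$, at the first step of that path.

No later path updates $j$. So the final value of $x_j$ does not depend on the $\eta_{j'}$ of later paths. A shortest path has no shortcuts, so $\partial x_j/\partial\eta_j$ is a product of nonzero weights and positive slopes. The matrix $(\partial x_j/\partial\eta_{j'})$ is thus triangular and invertible, and (4) holds with $M$ its determinant.

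By Lemma 4.3 and (6), the operator of each word is compact when conditioned on this schedule. The schedule has positive probability, so the system is quasi-compact. ∎

### 3. Continuous Time Networks

Let $\omega$ be a standard Brownian motion in $\mathbb R^m$. Each letter $u$ is held for one unit of time, during which $X\in\mathbb R^n$ evolves by

$$dX=f_u(X)\,dt+B\,d\omega,\qquad f_u(x)=-x+W\tanh x+b_u. \tag{8}$$

**Theorem 9** *If the network (8) has distinct outgoing weights, every neuron is reachable, and $[W\ B]$ has rank $n$, then it recognizes only regular languages.*

*Proof.* Fix $u$. Let $\mathcal L$ be the smallest Lie algebra of vector fields that contains the columns of $B$ and is closed under brackets with $f_u$. By Hörmander's theorem, in the form given in [9], the transition kernel has a jointly continuous density if $\mathcal L$ spans $\mathbb R^n$ at every point.

Fix a point. Let $\mathcal G$ consist of the germs there of finite combinations of members of $\mathcal L$ with smooth coefficients. It is closed under the same brackets. Suppose that a column $v$ of $[W\ B]$ belongs to $\mathcal G$ as a constant field. Repeatedly bracketing $f_u$ with $v$ shows that $Wg_k\in\mathcal G$ for all $k\ge1$, where

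$$g_k(x)=\big(v_i^k\tanh^{(k)}(x_i)\big)_i .$$

If $a$ is orthogonal to all the $g_k(x)$, then $\sum_ia_i\tanh(x_i+sv_i)$ is constant in $s$. By Lemma 3.2, $a_i=0$ whenever $v_i\ne0$. So the $g_k(x)$ span the coordinate subspace of the support of $v$. For $i$ in this support, $e_i$ is locally a smooth combination of finitely many $g_k$, and hence $We_i\in\mathcal G$. By reachability, $\mathcal G$ contains all columns of $[W\ B]$. Hörmander's condition follows.

By Scheffé's lemma, $x\mapsto P_u(x,\cdot)$ is continuous in total variation. Moreover, $X(t)$ is the sum of $e^{-t}X(0)$, a uniformly bounded term and a centered Gaussian vector of bounded covariance. The laws $P_w\mu_0$ are therefore uniformly tight. Applying (6) to the last letter, on a compact set that carries almost all their mass, shows that they form a totally bounded set. By (A), the language is regular. ∎
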